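# Beyond Mirror Folding: Sharp Depth Bounds for Regular Polygons and the Disc in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amrami and Goldberg separate deep from shallow ReLU networks using the regular polygon with $2^{m+1}$ edges, which a deep network classifies by folding it along its mirror lines. We find the best depth for this problem at large width, with unrestricted real weights. For an absolute constant $C$ and every width $w\ge(m+1)^C$, (a) the least depth that classifies the polygon exactly is $m/\log_2(2w)+O(1)$; and (b) a network whose real-valued output has the rotational symmetry of the polygon needs depth at least $m/\log_2w$. For the unit disc we obtain the sharp constant at every fixed depth $d$: as $w\to\infty$, the thinnest annulus to which a network can confine its errors has thickness $(1+o(1))\frac{\pi^2}{2}(2w)^{-2d}$.

The constructions fold along chords, so that nearly every unit cuts the boundary twice.

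## 1 Introduction

We study how far the geometric depth separation of Amrami and Goldberg (2021) can be improved.

Let $P_m$ be the regular polygon whose vertices are the $2^{m+1}$-th roots of unity, $m\ge1$. A ReLU network *solves problem $f_m$* if its output $F:\mathbb R^2\to\mathbb R$ is positive exactly on the interior of $P_m$. Amrami and Goldberg show that a solution with $d$ hidden layers of width $w$ needs $w^{2d}\ge2^m$. They also build a solution of width 4 and linear depth by mirror folding.

A mirror fold of width $w$ multiplies the number of edges by about $w$, while their lower bound allows a factor $w^2$ per layer. We show that at large width the true factor is $2w$.

**Theorem 1 (Regular polygons).**

- **a** [All networks] If a network of depth $d$ and width $w$ solves $f_m$, then $(2w+1)^d\ge2^{m+1}$.
- **b** [Symmetric networks] If, in addition, $F$ is invariant under the rotations of $P_m$, then $w^d\ge2^m$. For every $d\ge1$ there is an invariant solution of width at most $2^{\lceil m/d\rceil}+4$.
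- **c** [Utility of asymmetry] There is an absolute constant $C$ such that, for all $w\ge(m+1)^C$, some network of width $w$ and depth at most $m/\log_2(2w)+C$ solves $f_m$.

For $w\ge m$, part (a) gives $d\ge m/\log_2(2w)-1$. So (c) is optimal up to a constant number of layers. At width $(m+1)^C$, every invariant solution exceeds the optimum by $\Omega(m/\log^2m)$ layers as $m\to\infty$.

In terms of width, suppose that $d/\sqrt m\to\infty$ and $d=o(m/\log m)$. Then the least width is $(\frac12+o(1))2^{m/d}$, while invariant solutions need at least $2^{m/d}$.

The polygons converge to the disc, for which our bounds hold at every depth. Let $r(w,d)$ be the supremum of the radii $r$ such that some network of depth $d$ and width $w$ has $F>0$ on $|z|<r$ and $F\le0$ on $|z|\ge1$. An inscribed regular $M$-gon corresponds to $r=\cos(\pi/M)$.

**Theorem 2 (The disc).**

- **a** [All networks] $r(w,d)\le\cos\big(\pi/(2w+1)^d\big)$. For networks without hidden biases, $(2w+1)^d$ can be replaced by $3(w+1)^d$.
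- **b** [Utility of chords] There is an absolute constant $C_1$ such that $r(w,d)\ge\cos\big(\pi/(2w-C_1\sqrt w)^d\big)$ for all sufficiently large $w$ and all $d\ge1$.

Hence $1-r(w,d)\sim\frac{\pi^2}2(2w)^{-2d}$ when $w\to\infty$ and $d=o(\sqrt w)$.

Weights are unrestricted throughout. Because of its additive constant, Theorem 1c does not settle the exact polygon problem at fixed depth. There, (a) and (b) determine the least width only up to a constant factor.

## 2 Related Work

Montúfar et al. (2014) introduced folding as an account of the power of depth. McCane and Szymanski (2017) and An et al. (2017) approximate the disc by repeated reflections in lines through its centre. The same reflections appear earlier in the polyhedral approximation of Ben-Tal and Nemirovski (2001). Such folds need no hidden biases, so the second bound of Theorem 2a applies to them. Lemma 2 below is their routine wide version.

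Counting linear pieces along a line or curve goes back to Telgarsky (2016) and Raghu et al. (2017). Yarotsky (2017) and Safran and Shamir (2017) use it for lower bounds on approximating curved functions. Lemma 1 is this standard argument applied to a circle. Our contributions are the constructions that match it and the obstruction for invariant networks. We know of no earlier construction for these problems that sustains a factor larger than about $w$ per layer.

The recent separations of Krishnan and Mossel (2026) and Safran (2026) rely on growing input dimension. Chen et al. (2025) study the expressive cost of equivariance for networks with one hidden layer.

We borrow several tools. Reflections in chords are those of the Klein model of hyperbolic geometry. Lemma 5 uses a small set containing three-term progressions of many differences, as in the arithmetic Kakeya problem (Katz and Tao, 1999; Green and Ruzsa, 2017). Removing bad regions by a median of shifted copies is an idea of Lu et al. (2021).

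## 3 Background

### 3.1 Networks

Write $\sigma(u)=\max(0,u)$. Depth is the number of hidden layers, each has at most $w$ units, and the output is affine in the last one. There are no skip connections, but two units carry a signal across a layer. Implied constants are absolute.

We identify $(x,y)$ with $z=x+iy$ and put
$$N=2^{m+1},\qquad \alpha=2\pi/N,\qquad \zeta=e^{i\alpha}.$$

### 3.2 Accordion folds

Divide a sector, or the whole plane, into congruent sectors with apex $0$. The *accordion fold* maps all of them onto a chosen one by successive reflections in the dividing rays. It preserves $|z|$.

### 3.3 Homogeneous coordinates

For $X=(X_0,X_1,X_2)$ with $X_0>0$, define
$$t=X_1/X_0,\qquad \delta=X_2/X_0-t^2=(X_0X_2-X_1^2)/X_0^2 .$$
Thus $t$ is a position along a parabola and $\delta$ is the height above it. For $X=(1+x,\Lambda y,\Lambda^2(1-x))$ with $x>-1$ and $\Lambda>0$,
$$t=\frac{\Lambda y}{1+x},\qquad \delta=\frac{\Lambda^2(1-|z|^2)}{(1+x)^2}.\tag{1}$$
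The sign of $\delta$ therefore decides membership in the disc.

### 3.4 Step networks

As an intermediate model we also allow *step units*, which output $1$ if their input exceeds a common offset $\tau$, and $0$ otherwise. Claims about a step network must hold for all sufficiently small $\tau>0$, uniformly on a compact input set and with weights independent of $\tau$.

The *trunk* is a designated set of ReLU units that read only the input and each other. All other units form the *side*.

A bit $b$ can *gate* a signal $u$ with $|u|\le M$ in one layer:
$$bu=\sigma(u-M(1-b))-\sigma(-u-M(1-b)).$$
We use one external result.

**Fact** (see Hesse, Allender and Barrington, 2002). The sum and the product of $n$ integers of $n$ bits, and the integer quotient of two such integers, are computed by threshold circuits of constant depth and size $n^{O(1)}$.

## 4 Main Proofs

The lemmas stated here are proved in Section 5.

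### 4.1 A layer gains at most a factor $2w+1$.

**Lemma 1.** If a network of depth $d$ and width $w$ has $F\le0$ on the unit circle, then $F\le0$ at some point of norm $\cos(\pi/M)$, where $M=(2w+1)^d$. Without hidden biases, this also holds with $M=3(w+1)^d$.

Theorem 2a is immediate. A solution of $f_m$ is nonpositive on the circle and positive on $|z|<\cos(\pi/N)$. Hence $M\ge N$, which is Theorem 1a.

### 4.2 Symmetric networks gain only a factor $w$.

Consider the at most $w^d$ paths that visit one unit in each hidden layer. Assign to each path the input weight vector of its first unit, multiplied by all later weights along the path, including the output weight. On an open set with constant activation pattern, $\nabla F$ is the sum of the vectors of the active paths. So all these gradients lie in a $\mathbb Q$-vector space of dimension at most $w^d$.

A solution of $f_m$ is nonconstant, so it has a constant gradient $g\ne0$ on some open set. If $F(\zeta z)=F(z)$, then every $\zeta^kg$ is also the gradient on an open set. These vectors span $g\,\mathbb Q(\zeta)$, whose dimension over $\mathbb Q$ is $\varphi(N)=2^m$. Therefore $w^d\ge2^m$.

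**Lemma 2.** The accordion fold of a sector of angle at most $\pi$ with $n$ parts has the form $Lv+\sum_{k=1}^{n-1}g_k\sigma(\ell_k(v))$. Here $L$ is linear, $g_k\in\mathbb R^2$, and $\ell_k$ is a nonzero linear form vanishing on the $k$-th dividing ray. For even $n$, the accordion fold of the plane with $2n$ parts is computed by one layer of $n+4$ units.

Write $2^m=n_1\cdots n_d$ with powers of two $n_j\le2^{\lceil m/d\rceil}$ and $n_1\ge2$. Fold the plane with $2n_1$ parts, and then the resulting sectors with $n_2,\dots,n_d$ parts, always along rays through vertices. This gives a point $z'$ with $0\le\arg z'\le\alpha$. The output
$$\cos(\alpha/2)-\langle e^{i\alpha/2},z'\rangle=\cos(\alpha/2)-\max_k\langle e^{i\alpha/2}\zeta^k,z\rangle\tag{2}$$
is invariant and solves $f_m$. This proves Theorem 1b.

### 4.3 Chord folds gain a factor $2w$ on the disc.

After one fold, only a short arc of the circle remains, and a line through the centre meets it at most once. A chord can meet it twice. The next lemma makes both crossings useful while preserving the curve exactly.

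**Lemma 3 (Chord fold).** There is an absolute constant $C_1$ such that, for every large $w$, the following holds with $q=2w-C_1\sqrt w$ and some integer $J\in[2\sqrt w,C_1\sqrt w]$. Call the multiples of $1/J$ in $[-1,1]$ *seams*, and let $\Delta$ be the distance from $t$ to the nearest seam.

For every $\nu>0$, one bias-free layer of $w-4$ units computes a map $\Phi:\mathbb R^3\to\mathbb R^3$ and two *guards* $G_\pm:\mathbb R^3\to\mathbb R$ such that, whenever $X_0>0$ and $|t|\le1$:

1. $\pm\delta-\Delta/J\le G_\pm(X)/X_0\le\pm\delta$.
2. If $|\delta|\le J^{-2}$ and $\Delta\ge\nu$, then $X'=\Phi(X)$ satisfies $X'_0\ge X_0/2$, $|t'|\le1$, and $\delta'=\mu^2\delta$ for some $\mu\in[q,2w]$.

We now prove Theorem 2b. Fix $\kappa\in(0,1)$ and let $\nu=\min(\kappa,q^{-2d})$. For $1\le j<d$, we construct a positively homogeneous function $E_j$ of depth $j$ that has strictly the sign of $\delta$ on the compact set
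$$S_j=\{X_0=1,\ |t|\le1,\ \delta\in[-2w^2,-\kappa]\cup[q^{-2j},2w^2]\}.$$

**The last layer.** Let $n=w-7$. Let $\chi$ be the increasing piecewise linear interpolant of $\chi(k^2/n^2)=k/n$, $0\le k\le n$, with its end pieces extended to all of $\mathbb R$. Put
$$E_1=X_0\chi(X_2/X_0)-|X_1|.$$
For $X_0>0$ this takes $n+3$ units. It has the sign of $\delta-(\chi^{-1}(|t|)-t^2)$. Since $0\le\chi^{-1}(|t|)-t^2\le(2n)^{-2}<q^{-2}$, the sign is correct on $S_1$.

**The middle layers.** Put
$$E_j=E_{j-1}\circ\Phi+M_j\big(\sigma(G_+)-\sigma(G_-)\big).$$
By Lemma 3(1), the second term never has the wrong sign. At a point of $S_j$ where both guards are nonpositive, $\nu\le|\delta|\le\Delta/J\le J^{-2}$. Lemma 3(2) then shows that $\Phi(X)$ is a positive multiple of a point of $S_{j-1}$ with the same sign of $\delta$. So the first term has the correct strict sign there.

The points of $S_j$ where the first term fails form a compact set on which the second term is nonzero. A large $M_j$ therefore works.

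**The first layer.** Take an even $n_1\in\{w-5,w-4\}$ and fold the plane onto $|\arg z|\le\omega=\pi/(2n_1)$. For $d=1$, output $\cos\omega-x$. For $d\ge2$, form $X$ as in (1) with $\Lambda=2\cot\omega$. If $x\le1$, then $|t|\le1$ and $-1\le\delta\le2w^2$. Moreover:

- If $|z|\le\cos(\pi/q^d)$, then $\sqrt\delta\ge\cot\omega\,\sin(\pi/q^d)\ge q^{1-d}\cot\omega\,\sin(\pi/q)\ge q^{1-d}$.
- If $|z|\ge1+\kappa$ and $x\le1$, then $\delta\le-\kappa$.

Output $F=E_{d-1}(X)-M\sigma(x-1)$. The points of the sector with $|z|\ge1+\kappa$ and $E_{d-1}(X)\ge0$ form a closed subset of $\{x>1\}$. On this set $(x-1)/(1+|z|)$ is bounded away from zero. Since $E_{d-1}$ grows at most linearly, a large $M$ makes $F$ negative there.

Each layer after the first uses at most $w-4$ units for $\Phi,G_\pm$ or $E_1$. Two more rectify the preceding guards (or $x-1$), and two carry the accumulated sum. Rescaling the input by $1+\kappa$ and letting $\kappa\to0$ proves Theorem 2b.

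### 4.4 Chord folds solve $f_m$ within $O(1)$ layers of the optimum.

Chord folds preserve the circle but distort $P_m$. We therefore use them only to locate the input. A much narrower computation, running a few layers behind, rotates the original point by an exact symmetry of $P_m$.

Let $C$ be large, $w\ge(m+1)^C$, and $W=2w$. If $N<10W$, Theorem 1b gives a solution of depth 2. Otherwise choose $p\ge1$ with
$$10W^p\le N<10W^{p+1}.$$
Then $p\le m/\log_2(2w)$, and we aim for depth $p+O(1)$. Put
$$Z=\{0\le y\le x\le1\},\qquad w_1=w-\lceil w^{3/4}\rceil,\qquad s_j=\lfloor N/W^p\rfloor W^{p-j}.$$
Note that $s_j\alpha=\Theta(W^{-j})$.

**Lemma 4 (Locating).** A step network on $Z$ with trunk width $w_1$ and side width $O(\sqrt w)$ computes the following.

- At layer $p+O(1)$, a verdict *in*, *out* or *undecided*. The first two are always correct for the interior of $P_m$.
- At layer $j+O(1)$, for $1\le j\le p$, an integer $a_j$ in binary. If the verdict is undecided, then $k_j=\sum_{i\le j}s_ia_i$ satisfies $|k_j\alpha-\arg z|=O(W^{-j})$.

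In the undecided case $|a_j|=O(w)$. Gating among all possible rotations $\zeta^{-s_ja_j}$ would cost order $w$ units and cancel our gain. However, the test against an edge is homogeneous in $(z,1,\bar z)$, so a common factor is harmless. This freedom reduces the cost.

**Lemma 5 (Cheap rotation).** Fix an integer $s$ and a power of two $B$. For each integer $a$ with $|a|<B^3$ there is an integer $b=b(a)$, $|b|\le|a|$, with the following property. Given $a$ in binary one layer in advance, a step network of width $O(B^2)$ multiplies three bounded complex signals by $\zeta^{s(b-a)},\zeta^{sb},\zeta^{s(b+a)}$, respectively, in one layer.

**Lemma 6 (Removing steps).** Suppose a step network with trunk width $w_1$ and side width $w_2$ classifies a compact planar set correctly. Then so does a ReLU network of width $w_1+10w_2+O(1)$ with $O(1)$ more layers.

Start three registers at $(z,1,\bar z)$. In $p$ consecutive layers, apply Lemma 5 with $s=s_j$, $a=a_j$ and $B=O(w^{1/3})$. In the undecided case the registers end at
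$$(R_1,R_2,R_3)=e^{i\phi}\big(z^*,1,\overline{z^*}\big),\qquad z^*=\zeta^{-k_p}z,$$
where, with $k_0=0$,
$$|\phi|\le\alpha\sum_j|k_j-k_{j-1}|\le\pi/4+O(1/w).$$
Thus $\lambda=\cos\phi$ is positive. Both $\lambda=\operatorname{Re}R_2$ and $\lambda z^*=(R_1+\overline{R_3})/2$ are real-linear in the registers.

We have $|\arg z^*|=O(W^{-p})$. So $z^*$ lies in a fixed sector of angle less than $\pi$ spanning $n^2=O(w)$ edges. Two accordion layers with $n$ parts each fold this sector onto $0\le\arg z\le\alpha$. They commute with multiplication by $\lambda$, so we obtain $\lambda$ times the quantity (2), which has exactly the required sign. Gating by the verdict, we output this value if undecided, $1$ if in, and $-1$ if out.

The side has width $O(w^{2/3})$. Lemma 6 gives a ReLU network $F_0$ that is correct on $Z$, with depth $p+O(1)$ and width $w_1+O(w^{2/3})\le w-2$.

Finally, prepend the fold of the plane onto $0\le y\le x$, which preserves membership in $P_m$, and output $\min(F_0,1-x)$. This proves Theorem 1c.

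## 5 Proofs of Lemmas

### 5.1 Lemma 1

We maintain a division of the circle into arcs such that the layers processed so far are affine on the convex hull of each arc. Start with the whole circle as one arc.

On a given arc, each pre-activation of the next layer vanishes identically or has at most two zeros. Cutting at the isolated zeros gives at most $2w+1$ arcs. On each new arc, and hence on its hull, every pre-activation is nonnegative throughout or nonpositive throughout. So the next layer is affine on that hull.

We end with at most $M$ arcs, one of which contains an arc of angle exactly $2\pi/M$. The function $F$ is affine on the chord of this arc and nonpositive at its ends. Hence $F\le0$ at the midpoint, whose norm is $\cos(\pi/M)$.

Without hidden biases, start with three equal arcs. The pre-activations are now linear on each hull, and a nonzero linear form has at most one zero on such an arc. ∎

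### 5.2 Lemma 2

The linear maps on adjacent parts agree on their common ray, so they differ by some $g_k\ell_k$. The line $\ell_k=0$ meets the sector only in that ray. Orienting each $\ell_k$ to be positive on the later parts gives the formula.

For the plane and even $n$, the reflections generate the rotation by $\pi$, so the fold is an even function. Apply the formula on a half-plane. Since $\sigma(-\ell)=\sigma(\ell)-\ell$, the same formula holds on the opposite half-plane with a different $L$. The two linear parts agree on the separating line, so one more unit switches between them. Four units supply the remaining linear part. ∎

### 5.3 Lemma 3

**Parameters.** For a large constant $A\ge2$, put
$$J=\lceil A\sqrt w\rceil,\qquad K=\lfloor w/(2J)\rfloor-7,\qquad \beta=\frac1{JK},\qquad\Lambda=4K(J-1).$$
The constants in the terms $O(1/J)$, $O(J^{-2})$, $O(K)$ and $O(|\delta|)$ below do not depend on $A$. Since $J^{-2}\le\beta/(2A^2)$, we can fix $A$ so that each term $O(J^{-2})$ is smaller than $\beta/2$ in absolute value. By homogeneity, we check all claims at $X_0=1$.

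**Guards.** Let $\overline h$ be the piecewise linear interpolant of $t^2$ at the seams, and $\underline h$ the maximum of its tangents there. Put $G_+=X_2-X_0\overline h(t)$ and $G_-=X_0\underline h(t)-X_2$. Then
$$G_+=\delta-\Delta(1/J-\Delta),\qquad G_-=-\delta-\Delta^2,$$
which gives item 1. Apart from linear terms, the guards use at most $4J$ units of the form $\sigma(X_1-eX_0)$.

**Pairs of strips.** A *strip* is the set of points with $|\delta|\le J^{-2}$ and $t$ between two consecutive seams. The $2J$ strips form $J$ pairs, each with centres of the form $t=c\pm\frac12$. Fix a pair and let $u=2(t-c)$. On its two strips $u=\pm1+\epsilon$ with $|\epsilon|\le1/J$.

Define the linear forms
$$Y=4(X_2-2cX_1+c^2X_0),\quad \eta=2(X_1-cX_0),\quad \xi=\frac{Y-X_0}2,\quad\rho=\frac{Y+X_0}2.$$
Then $Y=u^2+4\delta$, $\eta=u$, and $\rho^2-\eta^2-\xi^2=4\delta$. On the strip with sign $\pm$, write $v=\pm(\eta,\xi)=R(\cos\psi,\sin\psi)$. We have
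$$\tan\psi=\frac{u^2-1+4\delta}{2u},\quad\psi=\epsilon+O(J^{-2}),\quad\rho=1+O(1/J),\quad R=\rho+O(|\delta|).\tag3$$

In particular $|\psi|\le(K+\frac12)\beta$. Fold this sector, with $2K+1$ parts, onto its middle part. On the part $|\psi-k\beta|\le\beta/2$, the result is $(\eta',\xi')=R(\cos\psi',\sin\psi')$ with $\psi'=(-1)^k(\psi-k\beta)$. The desired value of $\Phi$ is
$$X'=\tfrac12\big(\rho+\eta',\ \Lambda\xi',\ \Lambda^2(\rho-\eta')\big).$$

**Estimates.** We have $X_0'=1+O(1/J)$ and, exactly, $X'_0X'_2-X_1'^2=\Lambda^2\delta$. Thus $\delta'=\mu^2\delta$ with $\mu=\Lambda/X_0'=4JK+O(K)$. Since $2w-32J\le4JK\le2w-28J$ and $K/J$ is small, $\mu\in[q,2w]$ for a suitable $C_1$. Also,
$$t'=\Lambda\tan(\psi'/2)\,(1+O(|\delta|)).\tag4$$
As $\Lambda\beta/4=1-1/J$, this gives $|t'|\le(1-1/J)(1+O(J^{-2}))\le1$.

**One layer suffices.** By Lemma 2 and $\sigma(-\ell)=\sigma(\ell)-\ell$, on each strip of the pair $X'$ is a linear map plus *the same* combination of the $2K$ units $\sigma(\ell_k(\eta,\xi))$. This sharing is the source of the factor two.

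Such a unit switches where $\xi=\eta\tan\vartheta$, for some $|\vartheta|\le1/J-\beta/2$. When $|\delta|\le J^{-2}$, this means
$$u=\tan\vartheta\pm\sqrt{1+\tan^2\vartheta-4\delta}=\pm1+\vartheta+O(J^{-2}).$$
Both solutions lie strictly between the seams of the unit's own strips. Strips are connected, so the unit is linear on every other strip.

Add up these combinations over all $J$ pairs. The sum differs from the desired $X'$ by a linear map on each strip. To change this linear map at a seam $e$, use
$$\sigma\big(M(X_1-eX_0)+X_i\big)-\sigma\big(M(X_1-eX_0)\big),\qquad i=0,1,2.$$
For large $M$, throughout the strips, this equals $X_i$ if $t\ge e+\nu$ and $0$ if $t\le e-\nu$. It costs four units per interior seam. With six units for linear terms, the total is at most $2JK+8J+4J+6\le w-4$. ∎

**Inverse branches.** We record a consequence for the next proof. By (3), $u=\tan(\pm\pi/4+\psi/2)+O(|\delta|)$. Together with (4), this gives $t=h(t')+O(|\delta|)$, where
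$$h(t')=c+\frac12\cdot\frac{T+(-1)^kt'/\Lambda}{1-(-1)^kTt'/\Lambda},\qquad T=\tan\Big(\pm\frac\pi4+\frac{k\beta}2\Big).\tag5$$
This map sends $[-2,2]$ into itself. On that interval its denominator lies in $[\frac12,2]$, and $|h'|=(1+O(1/J))/\Lambda\le1/q$ after enlarging $C_1$.

### 5.4 Lemma 4

**The trunk.** Apply Lemma 3 with width $w_1$ and $\nu=N^{-2}$. Then $q=W(1-O(w^{-1/4}))$. Since $p\le m\le w^{1/C}$, we have $q^j\ge W^j/2$ for all $j\le p$. The trunk computes
$$X^1=(1+x,y,1-x),\qquad X^{j+1}=\Phi(X^j).$$
Write $t_j,\delta_j,\Delta_j$ for the quantities attached to $X^j$. On $Z$ we have $0\le t_1\le\frac12$.

**The verdict.** Put $\gamma_j=W^{-2(p+1-j)}$. At level $j=1,\dots,p$ the side does the following.

1. If $G_+(X^j)-\gamma_jX_0^j>\tau$, it stops with *in*.
2. Otherwise, if $G_-(X^j)>\tau$, it stops with *out*.
3. Otherwise it compares $X_1^j$ with $(e\pm2\nu)X^j_0$ for all seams $e$. This either finds a seam with $|t_j-e|\le3\nu$, or certifies $\Delta_j\ge\nu$ and identifies the strip. In the first case it stops with *undecided*.

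If it never stops, the verdict is also undecided. Stopping is implemented by a carried bit that discards later results.

Inductively, $X_0^j\ge2^{-j}$ and $|t_j|\le1$ at every level reached. Indeed, if tests 1 and 2 do not stop, then for small $\tau$,
$$|\delta_j|\le\gamma_j+\Delta_j/J+2^p\tau\le J^{-2}.\tag6$$
So Lemma 3(2) applies unless test 3 stops.

An *out* verdict gives $\delta_j<0$, hence $\delta_1<0$ and $|z|>1$. An *in* verdict gives
$$1-|z|^2\ge\delta_1>\gamma_jW^{-2(j-1)}=W^{-2p}>\sin^2(\pi/N),$$
so $z$ is interior to $P_m$. Both verdicts are correct.

**Recovering the angle.** At a level that does not stop, the side gates by the strip to obtain $v$. It then compares $v$ with the $2K$ dividing rays to find $k$. Let $h_j$ be the resulting branch (5).

The offset $\tau$ can select a neighbouring part only when $\psi$ is within $O(2^p\tau)$ of a ray. There the formulas for the two parts agree up to $O(2^p\tau)$. Hence, for small $\tau$,
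$$|t_j-h_j(t_{j+1})|=O(|\delta_j|+\nu).$$
At a stop at seam $e$, set $h_j\equiv e$. At any other stop, and after every stop, set $h_j\equiv0$. Finding $h_j$ takes $O(1)$ layers of width $O(\sqrt w)$.

Suppose the verdict is undecided, and let $j_0$ be the last level reached. By (6), either $j_0=p$ and $|\delta_p|\le J^{-2}\le1/W$, or we stopped at a seam and $|\delta_{j_0}|\le2\gamma_{j_0}$. In both cases Lemma 3(2) gives
$$|\delta_i|\le q^{-2(p-i)-1}\qquad(i\le j_0).$$
Put $\hat t_j=h_1\circ\dots\circ h_j(0)$. Every $h_i$ is $1/q$-Lipschitz on $[-2,2]$, so
$$|t_1-\hat t_j|\le q^{-j}+O\Big(\sum_{i\le j_0}q^{1-i}(|\delta_i|+\nu)\Big)=O(W^{-j}).$$
Also $\arg z=2\arctan\frac y{|z|+x}=2\arctan t_1+O(|\delta_1|)$, and $|\delta_1|\le q^{-p}$. It therefore suffices to compute a multiple $k_j$ of $s_j$ within $s_j$ of $(2/\alpha)\arctan\hat t_j$. Then $a_j=(k_j-k_{j-1})/s_j$, with $k_0=0$, is the required integer.

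**Arithmetic with constant delay.** Each $h_j$ is a translation composed with a fractional linear or zero map. Both factors come from fixed lists of length $O(\sqrt w)$. Represent them by $2\times2$ matrices with bounded entries and denominators as in (5), using denominator $1$ for translations and the zero map.

Then $\hat t_j$ is the ratio of the entries in the second column of a product $H_j$ of $2j$ matrices. The lower entry is a product of denominators, so it is at least $2^{-p}$. Rounding the listed matrices to $O(m)$ bits therefore changes $\hat t_j$ by less than $N^{-2}$. The side looks up the rounded matrices and multiplies them exactly, using numbers of $O(m^2)$ bits.

By the Fact, one matrix multiplication takes some constant number $c_0$ of layers. The product of the factors from the last $c_0$ levels up to $j$ is then available at layer $j+c_2$, for a constant $c_2$. For $j>c_0$, obtain $H_j$ by multiplying $H_{j-c_0}$ by this product. By induction, $H_j$ is available at layer $j+c_2+c_0$, so the delay does not accumulate.

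In the undecided case $|\hat t_j|\le0.6$, so $O(m)$ terms of the series for $\arctan$ give sufficient accuracy. By the Fact, the division, the series and the rounding take $O(1)$ further layers. All these circuits together have width $(m+1)^{O(1)}$, which is at most $\sqrt w$ for large $C$. ∎

### 5.5 Lemma 5

Write $a=U_0+U_1+U_2$, where $U_i$ is $\operatorname{sign}(a)B^i$ times the $i$-th base-$B$ digit of $|a|$. Let $b=U_0-U_2$. Then $|b|\le|a|$, and
$$b-a=-U_1-2U_2,\qquad b=U_0-U_2,\qquad b+a=2U_0+U_1.$$
Each of the three exponents depends only on the sign and two digits, which have at most $2B^2$ combinations. One layer of step units computes the indicators of these combinations from the bits of $a$.

For a fixed combination, the multiplication is a fixed real-linear map. Gating each such map by its indicator and summing takes one layer of $O(B^2)$ units. ∎

### 5.6 Lemma 6

Let $Z$ be the compact set. Freeze each step unit to $0$ or $1$, and each ReLU to zero or the identity, in all possible ways. The inputs of the step units then range over a finite set $\mathcal L$ of affine functions of $z$.

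For $\ell,\ell',\ell''\in\mathcal L$, the image $(\ell,\ell',\ell'')(Z)\subset\mathbb R^3$ is compact and has measure zero. Choose five sufficiently small offsets $\tau_1,\dots,\tau_5>0$ so that no ordered triple with distinct indices lies in any of these images. By compactness there is $\varepsilon>0$ such that, for every $z\in Z$, at most two indices $i$ have $|\ell(z)-\tau_i|\le\varepsilon$ for some $\ell\in\mathcal L$.

Keep one trunk and make five copies of the side and the output. In copy $i$, replace each step unit by
$$u\mapsto\big(\sigma(u-\tau_i)-\sigma(u-\tau_i-\varepsilon)\big)/\varepsilon.$$
By induction on the layers, at each $z$ at least three copies agree exactly with the step network at their own offset. These copies classify $z$ correctly, and hence so does the median of the five outputs. The median is computed by a ReLU network of constant size. ∎

## 6 Conclusion

For widths $w\ge(m+1)^C$, the polygon problem of Amrami and Goldberg has optimal depth $m/\log_2(2w)+O(1)$, while rotation-invariant outputs need depth at least $m/\log_2w$. For the disc, the same factor $2w$ per layer gives the sharp asymptotic error at every fixed depth.

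Two cases of the exact polygon problem remain open here: the leading constant of the width at general fixed depth, and the leading constant of the depth at fixed width.
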